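# A Short Proof of Achievability for Generalized Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generalized group testing, $d$ defective items are to be found among $n$, and a pool containing $x$ defectives tests positive with probability $f(x)$, for a known monotone function $f(\cdot)$. The main theorem of Cheng, Jaggi and Zhou states that a non-adaptive Bernoulli design, decoded item by item, succeeds with probability $1-\varepsilon$ using $\mathcal O(H(f)\,d\log(n/\varepsilon))$ tests, where $H(f)$ is their "sensitivity parameter".

We give a short, self-contained proof of all four parts of this theorem, for the same design and decoder. The saddle-point analysis at the core of the original proof, together with its interval subdivision and boundary cases, is replaced by one application of Chebyshev's inequality. The constant in the number of tests improves from $376017$ to $7537$, and the time needed to choose the design parameter improves from $\mathcal O(d^7\log^2 d)$ to $\mathcal O(d^5\log^2 d)$.

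## I. Introduction

Group testing, introduced by Dorfman [1], seeks the few defective members of a large population by testing pools of items. In the classical model a pool is positive exactly when it contains a defective; see [2] for a survey.

Other ways for the outcome to depend on the number of defectives have also been studied. Damaschke [3] introduced threshold tests, and Chan *et al.* [4] treated stochastic versions of them. For a constant threshold, precise leading constants were recently studied by van der Hofstad *et al.* [5] and Coja-Oghlan *et al.* [6]. Tran *et al.* [7] allow the threshold to be selected for each test.

Cheng, Jaggi and Zhou [8] treated all monotone test functions at once. Their scheme classifies each item separately, an approach that goes back to Malyutov and Mateev [9] (see also Scarlett and Cevher [10]). Their main theorem [8, Theorem 1] bounds its error probability, number of tests, design time and decoding time. The bound on the number of tests is the hard part, and takes three propositions and seven lemmas [8, Appendices D–F]. We are not aware of any other proof.

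### A. Our contributions

We reprove [8, Theorem 1] in full, without using any result of [8].

- **Number of tests.** The bound follows from the mean and variance of the beta distribution, Chebyshev's inequality, and the concavity of $q(1-q)$. There is no use of Stirling's formula, no saddle-point estimate and no case distinction.
- **Error probability.** One exponential-moment computation covers both decoding rules and both kinds of error. The number of tests containing an item never has to be controlled.
- **Design time.** One bound on a logarithmic derivative shows that a grid of $\mathcal O(d^2)$ points suffices, in place of $\Theta(d^4)$.

Several ingredients are borrowed. The scheme, the grid search, and the idea of integrating over the design parameter $q$ come from [8]. The weight $1/\sqrt{q(1-q)}$ in our integral is the arcsine weight of Tardos's fingerprinting codes [11]; see also Huang and Moulin [12]. Analyzing a decoder through a sum of per-test scores also follows [11], and was used in group testing by Laarhoven [13]. Identity (4) below is the classical formula for the derivative of a Bernstein polynomial [14]. The new step is the choice of the interval of integration, which makes a variance bound sufficient.

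Sections II and III recall the model and the scheme, and Section IV states the theorem. Section V explains the idea, and Section VI gives the proof. Two short calculations appear in the Appendices.

## II. Problem Formulation

Among the items $\{1,\dots,n\}$ is an unknown set $\mathcal D$ of defectives, of known size $d$ with $1\le d<n$. A known *test function* $f:\{0,\dots,d\}\to[0,1]$ is non-decreasing and satisfies $f(0)<f(d)$. It may depend on $d$.

A non-adaptive design is a matrix $\boldsymbol M\in\{0,1\}^{T\times n}$, where $M_{ti}=1$ means that test $t$ contains item $i$. Given $\boldsymbol M$ and $\mathcal D$, the outcomes $Y_1,\dots,Y_T\in\{0,1\}$ are independent, and $Y_t=1$ with probability $f\big(\sum_{i\in\mathcal D}M_{ti}\big)$.

The decoder must output a set $\hat{\mathcal D}$ with $\Pr(\hat{\mathcal D}\ne\mathcal D)\le\varepsilon$, for a given $\varepsilon\in(0,1)$. We prove this for each fixed $\mathcal D$, and hence also for the uniformly random $\mathcal D$ of [8]. We write $\log$ for the binary logarithm.

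## III. Test Design and Decoding

The scheme is that of [8, Section III].

**Test design:** The entries of $\boldsymbol M$ are i.i.d. Bernoulli$(q)$, for a parameter $q\in(0,1)$.

**Parameters for the decoding rule:** Let $B\sim\mathrm{Binomial}(d-1,q)$ and $B'\sim\mathrm{Binomial}(d,q)$.

1) *Test-positivity probabilities:*
$$P(+,q):=\mathbb E f(B+1),\qquad Q(+,q):=\mathbb E f(B),\qquad P(-,q)=Q(-,q):=\mathbb E f(B').$$
These are the probabilities of a positive outcome for a test that includes ($P$) or excludes ($Q$) a given item, when that item is defective ($+$) or non-defective ($-$).

2) *Test sensitivities:*
$$\Delta(q):=P(+,q)-P(-,q),\qquad \nabla(q):=Q(-,q)-Q(+,q),$$
$$P_{\min}(q):=\min\{P(+,q),\,1-Q(+,q)\}.$$

3) *Number of tests:* $T:=\lceil\Gamma(q)\rceil$, where
$$\Gamma(q):=P_{\min}(q)\,\hat\Gamma(q),\qquad \hat\Gamma(q):=\frac{c_0(1-q)}{q\,\Delta(q)^2}\log\frac{2n}{\varepsilon}.\tag{1}$$
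Here $c_0=\frac{13}{3}\cdot 8.32$, which [8] rounds to $36.06$. We use only that $32\le c_0\le 36.06$.

4) *Choice of $q$:* $q^*$ is any minimizer of $\hat\Gamma$ on $(0,1)$.

For the analysis we add two quantities:
$$G(q):=P(+,q)-Q(+,q),\qquad \psi(q):=\sqrt{d\,q(1-q)}\;G(q).$$
The following relations come directly from the definitions and are checked in Appendix A.

**Lemma 1.** *For every $q\in(0,1)$,*
$$0<G(q)\le P_{\min}(q)\le 1,\qquad \Delta(q)=(1-q)G(q),\qquad \nabla(q)=q\,G(q),\tag{2}$$
$$\hat\Gamma(q)=\frac{c_0\,d}{\psi(q)^2}\log\frac{2n}{\varepsilon},\tag{3}$$
$$d\,G(q)=\sum_{j=1}^d\big(f(j)-f(j-1)\big)\,b_j(q),\qquad b_j(q):=d\binom{d-1}{j-1}q^{j-1}(1-q)^{d-j}.\tag{4}$$

By (3), the minimizers of $\hat\Gamma$ are the maximizers of $\psi$. One exists, since $\psi$ is continuous on $[0,1]$, positive in the interior and zero at the endpoints.

**Decoding rules:** Each item $i$ is classified on its own.

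- *Decoding Rule 1 (used if $q\le\frac12$):* Declare $i$ defective if and only if, among the tests that include $i$, the fraction of positive outcomes exceeds $\frac12\big(P(-,q)+P(+,q)\big)$.
- *Decoding Rule 2 (used if $q>\frac12$):* Declare $i$ defective if and only if, among the tests that exclude $i$, the fraction of positive outcomes is at most $\frac12\big(Q(-,q)+Q(+,q)\big)$.

If there are no such tests, the decision is arbitrary.

## IV. Main Results

**Definition 1** (Sensitivity parameter [8]). For integers $0\le L<U\le d$, put
$$\beta(L,U):=\min\big\{U-L,\ \sqrt{L+1},\ \sqrt{d-U+1}\big\}.$$
Then
$$H(f):=\min_{\substack{0\le L<U\le d\\ f(L)<f(U)}}\left(\frac{1}{\beta(L,U)}\cdot\frac{U-L}{f(U)-f(L)}\right)^2.\tag{5}$$

Since $\beta(L,U)\le U-L$ and $f(U)-f(L)\le1$, we have $H(f)\ge1$.

**Theorem 1.** *For all $n$, $d$, $\varepsilon$ and $f(\cdot)$ as in Section II, the scheme of Section III satisfies the following.*

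*a) For every $q\in(0,1)$ and every $T\ge\Gamma(q)$, we have $\Pr(\hat{\mathcal D}\ne\mathcal D)\le\varepsilon$.*

*b) For $q=q^*$, the number of tests is*
$$T\le 7537\,P_{\min}(q^*)\,H(f)\,d\log\frac{2n}{\varepsilon}+1\le 7537\,H(f)\,d\log\frac{2n}{\varepsilon}+1.$$

*c) A parameter $\hat q$ with $\Gamma(\hat q)\le 2\,\Gamma(q^*)$ can be computed in $\mathcal O(d^5\log^2 d)$ time.*

*d) For $q=q^*$ or $q=\hat q$, decoding takes $\mathcal O\big(nH(f)\,d\log(n/\varepsilon)\big)$ operations.*

*Remark 1.* This is [8, Theorem 1] with better bounds in b) and c). There the constant in b) is $376017$. The approximation of $q^*$ in c) means $\Gamma(\hat q)\le 64e^2\,\Gamma(q^*)$ (see [8, Section VI-C]), and takes $\mathcal O(d^7\log^2d)$ time.

The same method gives a bound that does not involve $H(f)$. It is proved in Appendix B.

**Corollary 1.** *For $q=q^*$,*
$$T\le\frac{356\,d^2}{(f(d)-f(0))^2}\log\frac{2n}{\varepsilon}+1.$$

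*Remark 2.* The corresponding bound from [8, Lemma 2 and Theorem 1] has an extra factor of order $(\log\log d)^2$. When $f(0)=0$ and $f(d)=1$, the order $d^2\log(n/\varepsilon)$ is familiar from fingerprinting [11], [12].

## V. Intuition and Proof Sketches

By (3), part b) asks for a lower bound on $\max\psi$. Identity (4) says that $d\,G$ is obtained by spreading each increment $f(j)-f(j-1)$ over $[0,1]$ according to a probability density $b_j$ with mean $j/(d+1)$. So if $f(\cdot)$ rises quickly between $L$ and $U$, then $G$ has a large integral near $[L/d,U/d]$, and must be large somewhere.

In [8] the integral is taken over exactly $[L/d,U/d]$. This interval can be much narrower than the densities $b_j$, so one needs pointwise lower bounds on them. That is where Stirling's formula and the saddle-point estimate enter.

We instead widen the interval by two standard deviations on each side. Chebyshev's inequality then places three quarters of every relevant density inside it. Measured in standard deviations, the widened interval has length at most $4+\sqrt2\,(U-L)/\beta$. The widening costs only a constant factor, because $(U-L)/\beta\ge1$. The cases $L=0$ and $U=d$ need no separate treatment, because $1/\sqrt{q(1-q)}$ is integrable at both endpoints.

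## VI. Proof of Theorem 1

### A. Proof of Theorem 1-a)

Fix $\mathcal D$ and an item $i$, and write $G=G(q)$ and $P_{\min}=P_{\min}(q)$. Let $R_t$ indicate that test $t$ is used to classify $i$. Thus $R_t=M_{ti}$ under Rule 1 and $R_t=1-M_{ti}$ under Rule 2. The pairs $(R_t,Y_t)$ are i.i.d., and $\Pr(R_t=1)=r:=\min\{q,1-q\}$.

Let $p:=\Pr(Y_t=1\mid R_t=1)$. Depending on the status of $i$, this is one of $P(\pm,q)$ under Rule 1 and one of $Q(\pm,q)$ under Rule 2. By (2), under either rule the two candidate values lie in $[Q(+,q),P(+,q)]$ and differ by $\delta:=(1-r)G$. The decoding threshold $\tau$ is their midpoint. Put
$$W_t:=\operatorname{sgn}(p-\tau)\,R_t\,(Y_t-\tau)\in[-1,1].$$
If $\sum_tW_t>0$, then some test is used and the observed fraction lies strictly on the same side of $\tau$ as $p$. In that case $i$ is classified correctly.

We have
$$\mathbb EW_t=\frac{r\delta}{2},\qquad \mathbb EW_t^2=r\big[p(1-\tau)^2+(1-p)\tau^2\big]\le rP_{\min}.$$
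Indeed, the bracket is a convex combination of $p(1-\tau)$ and $\tau(1-p)$, and $u(1-v)\le\min\{u,1-v\}\le P_{\min}$ for all $u,v\in[Q(+,q),P(+,q)]$.

Take $\lambda:=\delta/(4P_{\min})$, which is at most $\frac14$ by (2). Markov's inequality and the bound $e^{-y}\le1-y+y^2$ for $|y|\le1$ give
$$\Pr\Big(\sum_tW_t\le0\Big)\le\big(\mathbb Ee^{-\lambda W_1}\big)^T\le\Big(1-\frac{\lambda r\delta}{2}+\lambda^2rP_{\min}\Big)^T\le\exp\Big(-\frac{Tr\delta^2}{16P_{\min}}\Big).$$
Since $1-r\ge\frac12$, we have $r\delta^2\ge\frac12q(1-q)G^2=\psi(q)^2/(2d)$. Hence $T\ge\Gamma(q)$ and (3) imply
$$\frac{Tr\delta^2}{16P_{\min}}\ge\frac{c_0}{32}\log\frac{2n}{\varepsilon}\ge\ln\frac{2n}{\varepsilon}.$$
So each item is misclassified with probability at most $\varepsilon/(2n)$. A union bound over the items finishes the proof. ∎

### B. Proof of Theorem 1-b)

By (1)–(3) and $209\,c_0<7537$, it suffices to prove the following.

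**Proposition 1.** $\psi(q^*)^{-2}\le209\,H(f)$.

*Proof.* Let $L<U$ attain the minimum in (5), and write $\beta=\beta(L,U)$. The function $b_j$ in (4) is the density of the $\mathrm{Beta}(j,d+1-j)$ distribution. Its mean is $x_j:=j/(d+1)$ and its variance is $x_j(1-x_j)/(d+2)$. Choose $k\in\{L+1,\dots,U\}$ to maximize $x_k(1-x_k)$, and set
$$s:=\sqrt{x_k(1-x_k)/d},\qquad I:=[x_{L+1}-2s,\ x_U+2s]\cap[0,1].$$

For $L<j\le U$, the density $b_j$ has variance at most $s^2$. So $\int_Ib_j\ge\frac34$ by Chebyshev's inequality. All terms in (4) are non-negative, and $\psi\le\psi(q^*)$, so
$$\frac34\big(f(U)-f(L)\big)\le\int_I d\,G(q)\,\mathrm dq\le\psi(q^*)\int_I\sqrt{\frac{d}{q(1-q)}}\,\mathrm dq.\tag{6}$$

To bound the last integral, split $I$ at $x_k$. Let $z$ be either endpoint of $I$, and write $q=(1-t)x_k+tz$ with $0\le t<1$. Concavity gives $q(1-q)\ge(1-t)\,x_k(1-x_k)$, so the integrand is at most $1/(s\sqrt{1-t})$. The part of $I$ between $x_k$ and $z$ therefore contributes at most $2|z-x_k|/s$. Adding the two parts,
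$$\int_I\sqrt{\frac{d}{q(1-q)}}\,\mathrm dq\le\frac{2|I|}{s}\le2\Big(4+\frac{U-L}{(d+1)s}\Big).\tag{7}$$

Finally, $k\ge L+1$ and $d+1-k\ge d-U+1$, so
$$(d+1)^2s^2=\frac{k(d+1-k)}{d}\ge\frac{\min\{k,\,d+1-k\}}{2}\ge\frac{\beta^2}{2}.$$
Since also $\beta\le U-L$, the right side of (7) is at most $2(4+\sqrt2)(U-L)/\beta$. Substituting in (6),
$$\frac{1}{\psi(q^*)}\le\frac83(4+\sqrt2)\cdot\frac1\beta\cdot\frac{U-L}{f(U)-f(L)}=\frac83(4+\sqrt2)\sqrt{H(f)}.$$
The square of $\frac83(4+\sqrt2)$ is less than $209$. ∎

### C. Proof of Theorem 1-c)

Let $N:=6d^2$ and $K:=[\frac1{2d},1-\frac1{2d}]$. Consider the grid of multiples of $1/N$ in $K$, which includes the endpoints of $K$. Let $\hat q$ minimize $\Gamma$ on this grid.

*Accuracy.* By (4), $\psi$ is a non-zero, non-negative combination of the functions $q^{j-1/2}(1-q)^{d-j+1/2}$, $1\le j\le d$. Each of these increases strictly up to the point $(j-\frac12)/d\in K$ and decreases strictly after it. Hence $q^*\in K$, and some grid point $q'$ has $|q'-q^*|\le1/(2N)$.

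For $u,v\in[0,d]$, the logarithmic derivative of $q^u(1-q)^v$ is $\frac uq-\frac v{1-q}$. On $K$ its absolute value is at most $2d^2$. So the values of $q^u(1-q)^v$ at $q'$ and $q^*$ are within a factor $e^{1/6}$ of each other. The same then holds for every non-negative combination of such functions, and in particular for $\psi(q)$, $P(+,q)$ and $1-Q(+,q)=\mathbb E[1-f(B)]$. As $\Gamma$ is a constant multiple of $P_{\min}/\psi^2$,
$$\Gamma(\hat q)\le\Gamma(q')\le e^{1/2}\,\Gamma(q^*)\le2\,\Gamma(q^*).$$

*Running time.* It suffices to compare the values of $P_{\min}(q)/\big(q(1-q)G(q)^2\big)$ on the grid. At $q=a/N$, the weights
$$N^{d-1}\Pr(B=j)=\binom{d-1}{j}a^j(N-a)^{d-1-j},\qquad 0\le j<d,$$
are integers of $\mathcal O(d\log d)$ bits. Each follows from the previous one in $\mathcal O(1)$ arithmetic operations. One grid point thus costs $\mathcal O(d)$ operations, and the whole grid costs $\mathcal O(d^3)$. With schoolbook arithmetic this is $\mathcal O(d^5\log^2d)$ time. As in [8], the precision of the values of $f(\cdot)$ is not charged for; the count is unchanged if they are binary fractions of $\mathcal O(d\log d)$ bits. ∎

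### D. Proof of Theorem 1-d)

The decoder keeps two counters per item and reads $\boldsymbol M$ once, which takes $\mathcal O(nT)$ operations. By b) and c), together with $H(f)\ge1$ and $n\ge2$, we have $T=\mathcal O\big(H(f)\,d\log(n/\varepsilon)\big)$ for both $q^*$ and $\hat q$. ∎

## Appendix A: Proof of Lemma 1

Writing out $G(q)=\mathbb E[f(B+1)-f(B)]$ gives (4). The increments of $f(\cdot)$ are non-negative and not all zero, so $G(q)>0$. Since $P(+,q)$ and $Q(+,q)$ lie in $[0,1]$, we have $G(q)\le P_{\min}(q)\le1$.

Conditioning on one of the $d$ trials that make up $B'$ gives
$$\mathbb Ef(B')=q\,P(+,q)+(1-q)\,Q(+,q).$$
This yields the two identities in (2). Substituting $\Delta(q)=(1-q)G(q)$ in (1) gives (3). ∎

## Appendix B: Proof of Corollary 1

Integrate (4) over all of $[0,1]$:
$$f(d)-f(0)=\int_0^1d\,G(q)\,\mathrm dq\le\psi(q^*)\int_0^1\sqrt{\frac{d}{q(1-q)}}\,\mathrm dq=\pi\sqrt d\;\psi(q^*).$$
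The claim now follows from (1)–(3) and $\pi^2c_0<356$. ∎

## References

[1] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, vol. 14, pp. 436–440, 1943.

[2] M. Aldridge, O. Johnson, and J. Scarlett, "Group testing: An information theory perspective," *Found. Trends Commun. Inf. Theory*, vol. 15, no. 3–4, pp. 196–392, 2019.

[3] P. Damaschke, "Threshold group testing," in *General Theory of Information Transfer and Combinatorics*, LNCS 4123, Springer, 2006.

[4] C. L. Chan, S. Cai, M. Bakshi, S. Jaggi, and V. Saligrama, "Near-optimal stochastic threshold group testing," arXiv:1304.6027, 2013.

[5] R. van der Hofstad, N. Müller, and C. Riddlesden, "An information-theoretic analysis of threshold group testing," arXiv:2606.11353, 2026.

[6] A. Coja-Oghlan, R. van der Hofstad, L. Krieg, N. Müller, C. Riddlesden, and O. Scheftelowitsch, "Algorithms for threshold group testing," arXiv:2606.27127, 2026.

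[7] T.-K. Tran, D. McMorrow, and J. Scarlett, "Group testing with selectable thresholds," arXiv:2607.14448, 2026.

[8] X. Cheng, S. Jaggi, and Q. Zhou, "Generalized group testing," arXiv:2102.10256. Preliminary version in *Proc. AISTATS*, PMLR 151, pp. 10777–10835, 2022. Numbering follows the arXiv version.

[9] M. B. Malyutov and P. S. Mateev, "Screening designs for non-symmetric response function," *Mat. Zametki*, 1980.

[10] J. Scarlett and V. Cevher, "Near-optimal noisy group testing via separate decoding of items," arXiv:1710.08704, 2017.

[11] G. Tardos, "Optimal probabilistic fingerprint codes," in *Proc. STOC*, 2003.

[12] Y.-W. Huang and P. Moulin, "On the saddle-point solution and the large-coalition asymptotics of fingerprinting games," arXiv:1011.1261, 2010.

[13] T. Laarhoven, "Efficient probabilistic group testing based on traitor tracing," arXiv:1307.2438, 2013.

[14] G. G. Lorentz, *Bernstein Polynomials*. University of Toronto Press, 1953.
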